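\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip With General Drone Mobility:\\ Fully-Connected Cells up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network in which a drone carries updates from a source to $f$ cells, each a fully-connected Poisson gossip network of $m=n/f$ nodes. Earlier work gave the order of the version age when the drone moves on the complete graph. We determine the stationary average version age up to an additive constant when the drone follows any irreducible continuous-time Markov chain (CTMC), for all sizes and rates. The error is at most the ratio of the source update rate to the gossip rate. The formula adds a source delay, a hitting time, a dissemination delay and a logarithmic gossip delay. We also approximate the distribution of the age, which yields a necessary and sufficient condition for any diverging scaling in probability. The formula corrects the earlier scaling at high dissemination rates. It also shows that, for a given drone speed and up to an additive constant, the directed ring minimizes the network average age among all chains, and the complete graph does so among reversible chains. Beyond Markovian mobility, we show that for any stationary schedule that is independent of the gossip and of the source updates, and that serves uniformly random nodes of a cell, the average age is determined up to an additive constant by an exponential mean of the first $m$ fresh delivery times.
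\end{abstract}

\section{Introduction}\label{sec:intro}

Groups of devices that are cut off from fixed infrastructure can be kept up to date by a drone that visits them from time to time. Between visits, the devices pass on what they have received by gossiping. How stale a device is then depends on the route of the drone, on how much it transmits during a visit, and on how quickly gossip spreads these transmissions.

Staleness is commonly measured by the age of information \cite{kaul} or, in gossip networks, by the version age, which counts the source updates that a node is missing. The age of gossip was studied in a mean field regime in \cite{chaintreau}. Yates \cite{yates} derived a recursion over sets of nodes and showed that the version age of a fully-connected network is logarithmic. Clustered networks were treated in \cite{buyukates}, a first passage percolation representation was given in \cite{maranzatto}, and renewal clocks were considered in \cite{kaswan,ring}; see \cite{survey} for a survey. For a mobile agent that collects updates from terminals without gossip, Tripathi, Talak and Modiano \cite{tripathi} expressed the average age through the fundamental matrix of the agent's chain. The spread of a single epidemic helped by external agents was studied in \cite{banerjee}.

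The closest work is that of Srivastava and Ulukus \cite{source}, who introduced the cellular model used here. Let $\lambda_m$ be the speed of the drone and $\lambda_d$ its dissemination rate. For a general chain, they computed the mean time between two services of a cell. Their main result concerns fully-connected mobility, for which they state the scaling $\Theta_p(f/\min\{\lambda_m,\lambda_d\}+\log(n/f))$, apart from two exceptional cases. They do not obtain the age under general mobility, because the variance of the inter-service time depends strongly on the chain.

In this work, we find the stationary average version age $v$ of a node in cell $c$ for every irreducible chain, reversible or not. Our main result, Theorem~\ref{thm:markov}, gives
\begin{align}\label{eq:main}
\left|\,v-\lambda_e\left(\frac1{\lambda_s}+H_c+\frac1{\pi_c\lambda_d}+\frac1\lambda\log\frac{m+\lambda_dG_c(\lambda)}{1+\lambda_dG_c(\lambda)}\right)\right|\le\frac{\lambda_e}{\lambda}.
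\end{align}
Here $\lambda_e$, $\lambda_s$ and $\lambda$ are the source update, source-to-drone and gossip rates. The chain enters through the stationary probability $\pi_c$ of the cell, the mean time $H_c$ to hit the cell from stationarity, and a diagonal entry $G_c(\lambda)$ of its resolvent. No asymptotic regime is assumed.

In Section~\ref{sec:schedule}, we bound the time that gossip needs to spread an arbitrary sequence of deliveries to random nodes. In Section~\ref{sec:markov}, we deduce \eqref{eq:main} and describe the distribution of the age. In Section~\ref{sec:optimal}, we return to fully-connected mobility, where we obtain leading constants and show that the term $\log(n/f)$ of \cite{source} must in general be replaced by $\log(1+n/\lambda_d)$. There we also find the best chains of a given speed, up to $5\lambda_e/\lambda$. In Section~\ref{sec:extensions}, we extend \eqref{eq:main}, with a larger constant, to any number of independent identical drones that hear the same source transmissions. We also reduce the single-drone problem with any cell topology to a static problem, within a factor of two.

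\section{System Model and Version Age}\label{sec:model}

The $n$ nodes form $f$ cells of size $m=n/f$. Each node pushes its version to each other node of its cell as a rate $\lambda/(m-1)$ Poisson process, and a receiver keeps the newer version. If $m=1$, there is no gossip. The source version is a rate $\lambda_e$ Poisson process $N_0$. Drones receive packets only from the source. A transmission by a drone in a cell is called a \emph{contact} with that cell, and goes to an independently and uniformly chosen node of the cell.

The \emph{schedule} consists of the source-to-drone transmission times, the drone trajectories and the contact times. It is stationary and has finitely many transmissions in each bounded interval. The schedule, the recipient choices, the gossip processes and $N_0$ are independent, and run on the whole time axis. We fix a node $i$ in a cell $c$. Its version age $X$ is the source version minus its own version, in stationarity, and $v=\E[X]$.

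The \emph{Markovian model} of \cite{source} has one drone. It hears the source at rate $\lambda_s$, transmits at rate $\lambda_d$, and moves as a stationary irreducible CTMC $Y$ on the cells. The two Poisson clocks and $Y$ are independent. Let $\boldsymbol Q$ be the generator and $\boldsymbol\pi$ the stationary distribution. In \cite{source} every cell is left at rate $\lambda_m$; we allow arbitrary rates. Let $\tau_c$ be the hitting time of $c$ when $Y_0\sim\boldsymbol\pi$, with $\tau_c=0$ if $Y_0=c$. Define
\begin{align}
H_c=\E[\tau_c],\qquad G_c(s)=\int_0^\infty e^{-st}\,\PP(Y_t=c\mid Y_0=c)\,dt=\big[(s\boldsymbol I-\boldsymbol Q)^{-1}\big]_{cc}.
\end{align}

Logarithms are natural. For $\beta\ge0$ we write
\begin{align}
\ell(\beta)=\frac1\lambda\log\frac{m+\beta}{1+\beta}=\frac1\lambda\log\Big(1+\frac{m-1}{1+\beta}\Big).
\end{align}
This function is nonnegative and nonincreasing. With $\log^+=\max\{\log,0\}$, it satisfies
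\begin{align}\label{eq:lip}
\ell(a\beta)\ge\ell(\beta)-\lambda^{-1}\log^+a,\qquad a>0.
\end{align}
In asymptotic statements, $\lambda_e,\lambda_s,\lambda$ are fixed and everything else may depend on $n$. We write $X=\Theta_p(g)$ if $\lim_{M\to\infty}\liminf_n\PP(g/M\le X\le Mg)=1$.

\section{Arbitrary Drone Schedules}\label{sec:schedule}

In this section, the number of drones and their schedule are arbitrary. Call a packet \emph{fresh} if it left the source after time $0$. Let $y_0\le y_1\le\cdots$ be the times of the contacts with cell $c$ made by drones that have received a fresh packet. We assume that there are infinitely many. Let $R$ be the first time at which a time-ordered chain of transmissions can bring a fresh packet to node $i$. Put $z_q=y_q-y_0$ and $T_{cn}=R-y_0$.

Let $K$ be a pure birth process, independent of the schedule, with $K(0)=1$ and rates
\begin{align}
b_k=\frac{\lambda k(m-k)}{m-1},\qquad 1\le k<m.
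\end{align}
It is absorbed at $m$, and we set $K(s)=0$ for $s<0$. Note that $\lambda\le b_k\le\lambda k$. This is the usual growth process of first passage percolation on the complete graph \cite{janson}.

We first relate the version age to $R$. The backward exploration in the proof is the idea behind \cite{yates,maranzatto}.

\begin{lemma}\label{lem:dual}
The version age $X$ is distributed as a Poisson variable with random mean $\lambda_eR$. In particular, $v=\lambda_e\E[R]$. Given the schedule,
\begin{align}\label{eq:dual}
\PP(R>t)=\E\prod_{q\ge0}\Big(1-\frac{K(t-y_q)}m\Big).
\end{align}
\end{lemma}

\begin{Proof}
Let $t-A(t)$ be the latest departure time from the source of a chain of transmissions that reaches $i$ by time $t$. Versions increase with departure time, so the version age at $t$ is the number of source updates in $(t-A(t),t]$. Moreover, $A(t)$ is independent of $N_0$. For $t>0$ we have $\{A(t)<t\}=\{R\le t\}$, and the law of $A(t)$ does not depend on $t$. Hence $A(t)$ has the law of $R$.

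Now fix $t$. Let $\mathcal B(s)$ be the set of nodes from which a gossip chain within $[t-s,t]$ leads to $i$, including $i$ itself. In reversed time the gossip clocks are still independent Poisson processes. When $|\mathcal B(s)|=k$, each of the other $m-k$ nodes joins at rate $\lambda k/(m-1)$, so $|\mathcal B|$ has the law of $K$. We have $R>t$ if and only if the recipient of each contact $y_q\le t$ lies outside $\mathcal B(t-y_q)$. Averaging over the recipients gives \eqref{eq:dual}.
\end{Proof}

Thus, for $t\ge0$,
\begin{align}\label{eq:tail}
\PP(T_{cn}>t)=\E\bigg[\Big(1-\frac{K(t)}m\Big)\prod_{q\ge1}\Big(1-\frac{K(t-z_q)}m\Big)\bigg].
\end{align}
The next two lemmas hold for any nonnegative variable with this tail, where $0=z_0\le z_1\le\cdots$ is any deterministic or random sequence independent of $K$. We begin with the lower bound.

\begin{lemma}\label{lem:lower}
For every $t$,
\begin{align}\label{eq:first}
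\PP(T_{cn}\le t)\le\frac1m\,\E\sum_{q\ge0:\,z_q\le t}e^{\lambda(t-z_q)}.
\end{align}
If $\E\sum_{q\ge1}e^{-\lambda z_q}\le\beta$, then $\E[T_{cn}]\ge\ell(\beta)-1/\lambda$, and $\PP(T_{cn}\le\ell(\beta)-x/\lambda)\le2e^{-x}$ for $x>0$.
\end{lemma}

\begin{Proof}
Since $b_k\le\lambda k$, we have $\E[K(s)]\le e^{\lambda s}$. Then \eqref{eq:first} follows from \eqref{eq:tail} and $1-\prod_q(1-a_q)\le\sum_qa_q$ for $a_q\in[0,1]$.

Let $\rho=(1+\beta)/m$. If $\rho>1$, then $\lambda\ell(\beta)<\log2$, and both claims follow from $T_{cn}\ge0$. Suppose that $\rho\le1$. By \eqref{eq:first}, $\PP(T_{cn}\le t)\le\rho e^{\lambda t}$. At $t=\ell(\beta)-x/\lambda$ this bound equals $(1+\beta/m)e^{-x}\le2e^{-x}$. Also,
\begin{align}
\lambda\E[T_{cn}]\ge\int_0^{\log(1/\rho)}(1-\rho e^x)\,dx=\log\frac1\rho+\rho-1\ge\lambda\ell(\beta)-1,
\end{align}
because $\lambda\ell(\beta)=\log(1/\rho)+\log(1+\beta/m)\le\log(1/\rho)+\rho$.
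\end{Proof}

The upper bound is the main step. We look at $K$ backward from one of its jumps and compare it with a population of independent lifetimes. Let $\xi,\xi_1,\xi_2,\ldots$ be rate $\lambda$ exponential variables, independent of each other and of everything else, and define
\begin{align}
Z_k(z)=\#\{j\le k:\xi_j\ge z\},\qquad w_k=\E\prod_{q\ge1}\Big(1-\frac{Z_k(z_q)}m\Big).
\end{align}

\begin{lemma}\label{lem:upper}
Let $\beta\ge0$ and suppose that $w_k\le(1+k\beta/m)^{-1}$ for $1\le k<m$. Then
\begin{align}
\E[T_{cn}]\le\ell(\beta)+\frac1\lambda,\qquad\E\big[e^{\lambda T_{cn}/2}\big]\le16\,e^{\lambda\ell(\beta)/2}.
\end{align}
\end{lemma}

\begin{Proof}
If $m=1$, then $T_{cn}=0$, so let $m\ge2$. We first show that, for $\theta\in\{0,\lambda/2\}$,
\begin{align}\label{eq:key}
\int_0^\infty e^{\theta t}\,\PP(T_{cn}>t)\,dt\le\frac1\lambda\sum_{k=1}^{m-1}\frac{\phi_kw_k}k,\qquad\text{where }\ \phi_k=\prod_{j=1}^k\frac{b_j}{b_j-\theta}.
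\end{align}
Let $\eta_j$ be the holding time of $K$ at $j$, and let $t_k=\eta_1+\cdots+\eta_k$, with $t_0=0$. Insert \eqref{eq:tail} and split the integral over the intervals $[t_{k-1},t_k)$, $1\le k<m$. On the $k$th interval, $K(t)=k$ and $K(t-z)=\#\{j\le k:t_{j-1}\le t-z\}$ for $z\ge0$. This expression does not involve $\eta_k$. For any function $g\ge0$ we have $\E\int_0^{\eta_k}g(s)\,ds=\E[g(\eta_k)]/b_k$. Applying this given $\eta_1,\ldots,\eta_{k-1}$ and $(z_q)$, the $k$th interval contributes
\begin{align}\label{eq:stage}
\frac{1-k/m}{b_k}\;\E\bigg[e^{\theta t_k}\prod_{q\ge1}\Big(1-\frac{\#\{j\le k:\eta_j+\cdots+\eta_k\ge z_q\}}m\Big)\bigg].
\end{align}
The prefactor is $(m-1)/(m\lambda k)\le1/(\lambda k)$. We may replace $e^{\theta t_k}$ by the constant $\phi_k$ if we change the rate of each $\eta_j$ from $b_j$ to $b_j-\theta>0$. The product is nonincreasing in each $\eta_j$, so its expectation can only increase if we then raise these rates to $\lambda j$. With rates $\lambda j$, R\'enyi's representation \cite{renyi} states that $(\eta_j+\cdots+\eta_k)_{j\le k}$ has the law of $\xi_1,\ldots,\xi_k$ arranged in decreasing order. The product then has expectation $w_k$, which proves \eqref{eq:key}.

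For $\theta=0$, we obtain
\begin{align}
\lambda\E[T_{cn}]\le\sum_{k=1}^{m-1}\frac1{k(1+k\beta/m)}\le1+\int_1^m\frac{dx}{x(1+x\beta/m)}=1+\lambda\ell(\beta).
\end{align}

For $\theta=\lambda/2$, we have
\begin{align}
1-\frac\theta{b_j}=1-\frac{m-1}{2j(m-j)}\ge\Big(1-\frac1{2j}\Big)\Big(1-\frac1{2(m-j)}\Big).
\end{align}
For integers $1\le a\le b$, we have $\prod_{j=a}^b(1-\frac1{2j})^{-1}\le2\sqrt{b/a}$, since the first factor is at most $2$ and each later one is at most $\sqrt{j/(j-1)}$. Hence $\phi_k\le4\sqrt{km/(m-k)}$, and
\begin{align}
\frac{\phi_k}k\le4\sqrt{\frac1k+\frac1{m-k}}\le\frac4{\sqrt k}+\frac4{\sqrt{m-k}}.
\end{align}
As $(1+k\beta/m)^{-1}$ is nonincreasing in $k$, the rearrangement inequality and \eqref{eq:key} give
\begin{align}
\E\big[e^{\lambda T_{cn}/2}\big]=1+\frac\lambda2\int_0^\infty e^{\lambda t/2}\,\PP(T_{cn}>t)\,dt\le1+4J,\qquad J=\sum_{k=1}^{m-1}\frac1{\sqrt k\,(1+k\beta/m)}.
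\end{align}
Comparison with integrals gives $J^2\le4m$ and $\beta J^2\le m\big(\int_0^\infty\frac{dx}{\sqrt x(1+x)}\big)^2\le10m$. Therefore $4J\le15\sqrt{m/(1+\beta)}\le15e^{\lambda\ell(\beta)/2}$, and the lemma follows.
\end{Proof}

Together, the two lemmas locate $R$ for each realization of the schedule.

\begin{theorem}\label{thm:schedule}
Let
\begin{align}
S=-\frac1\lambda\log\bigg(\frac1m\sum_{q=0}^{m-1}e^{-\lambda y_q}\bigg).
\end{align}
Given the schedule, for all $x>0$,
\begin{align}
\PP\Big(R\le S-\frac x\lambda\Big)\le e^{-x},\qquad\PP\Big(R\ge S+\frac x\lambda\Big)\le26e^{-x/2},\qquad-\frac1\lambda\le\E[R]-S\le\frac2\lambda.
\end{align}
Consequently, $\lambda_e(\E[S]-1/\lambda)\le v\le\lambda_e(\E[S]+2/\lambda)$.
\end{theorem}

\begin{Proof}
Fix the schedule. Since $S\le y_{m-1}$, only indices $q<m$ can have $y_q\le t$ when $t<S$. For such $t$, \eqref{eq:first} gives $\PP(R\le t)\le e^{\lambda(t-S)}$. This is the lower tail bound, and integrating it gives $\E[(S-R)^+]\le1/\lambda$.

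Let $\Gamma=\sum_{q=1}^{m-1}e^{-\lambda z_q}\le m-1$, so that $S=y_0+\lambda^{-1}\log(m/(1+\Gamma))$. The count $C(\xi)=\#\{1\le q<m:z_q\le\xi\}$ is less than $m$ and has mean $\Gamma$. With $\kappa=1-1/e$, we have $e^{-x}\le1-\kappa x$ on $[0,1]$. Therefore
\begin{align}
w_k\le\E\exp\Big(-\frac1m\sum_{j\le k}C(\xi_j)\Big)=\big(\E[e^{-C(\xi)/m}]\big)^k\le\Big(1-\frac{\kappa\Gamma}m\Big)^k\le\frac1{1+k\kappa\Gamma/m}.
\end{align}
So Lemma~\ref{lem:upper} applies with $\beta=\kappa\Gamma$. Further,
\begin{align}
e^{\lambda\ell(\kappa\Gamma)}=\frac{m+\kappa\Gamma}{1+\kappa\Gamma}\le\frac{1+\kappa}\kappa\cdot\frac m{1+\Gamma}\le2.6\,e^{\lambda(S-y_0)}.
\end{align}
The upper bound on the mean follows from $\log2.6<1$. The upper tail follows from Markov's inequality and $16\sqrt{2.6}<26$.
\end{Proof}

For example, suppose that one drone hears the source at Poisson rate $\lambda_s$ and contacts the cell once every $p$ time units, with an independent uniform phase. Then $\E[S]=\frac1{\lambda_s}+\frac p2+\frac1\lambda\log\frac{m(1-e^{-\lambda p})}{1-e^{-\lambda mp}}$.

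\section{General Markovian Drone Mobility}\label{sec:markov}

In this section, we turn to the Markovian model. As in \cite{source}, we divide the journey of an update into three parts,
\begin{align}
R=T_{sd}+T_{dc}+T_{cn}.
\end{align}
Here $T_{sd}$ is the time of the first source-to-drone transmission after $0$, and $T_{dc}=y_0-T_{sd}$. Our $T_{dc}$ is measured from a time at which the drone is stationary, whereas the inter-service time of \cite{source} is measured from a contact. This choice lets us treat all regimes at once.

\begin{theorem}\label{thm:markov}
Consider the Markovian model with any irreducible chain, and let $\gamma=\lambda_dG_c(\lambda)$. The variables $T_{sd}$, $T_{dc}$ and $T_{cn}$ are independent. The first is exponential with rate $\lambda_s$. The second satisfies, for $s>0$,
\begin{align}\label{eq:Tdc}
\E\big[e^{-sT_{dc}}\big]=\frac{\pi_c\lambda_d}{s(1+\lambda_dG_c(s))},\qquad\E[T_{dc}]=H_c+\frac1{\pi_c\lambda_d}.
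\end{align}
The third satisfies, for $x>0$,
\begin{align}\label{eq:Tcn}
\big|\E[T_{cn}]-\ell(\gamma)\big|\le\frac1\lambda,\qquad\PP\Big(|T_{cn}-\ell(\gamma)|\ge\frac x\lambda\Big)\le18e^{-x/2}.
\end{align}
In particular, \eqref{eq:main} holds.
\end{theorem}

\begin{Proof}
The trajectory and the contacts are stationary and independent of $T_{sd}$. Thus $T_{dc}$ is independent of $T_{sd}$, and is distributed as the first contact time of a stationary drone with $c$. At time $y_0$ the drone is in $c$, and all its later contacts are fresh. By the strong Markov property, $(z_q)_{q\ge1}$ is the contact sequence of a drone started in $c$, and is independent of $(T_{sd},T_{dc})$. By \eqref{eq:dual}, the law of $T_{cn}$ given the schedule depends only on $(z_q)$. This proves the independence.

Discount time at rate $s$. A stationary drone spends expected discounted time $\pi_c/s$ in $c$, and makes an expected discounted number $\pi_c\lambda_d/s$ of contacts with $c$. Decomposing these at the first visit and at the first contact, respectively, gives
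\begin{align}\label{eq:renewal}
\frac{\pi_c}s=\E\big[e^{-s\tau_c}\big]\,G_c(s),\qquad\frac{\pi_c\lambda_d}s=\E\big[e^{-sT_{dc}}\big]\,(1+\lambda_dG_c(s)).
\end{align}
Hence $1/\E[e^{-sT_{dc}}]=s/(\pi_c\lambda_d)+1/\E[e^{-s\tau_c}]$. Differentiating at $s=0$ completes \eqref{eq:Tdc}.

Next, $\E\sum_{q\ge1}e^{-\lambda z_q}=\gamma$, so Lemma~\ref{lem:lower} applies with $\beta=\gamma$. For Lemma~\ref{lem:upper}, let $L(t)$ be the time spent in $c$ during $[0,t]$ by a drone started in $c$. When the chain is killed at rate $\lambda$, its sojourns in $c$ are i.i.d.\ exponential, and their number is geometric and independent of their lengths. Thus $L(\xi)$ is exponential, and its mean is $G_c(\lambda)$. Given the trajectory, the contacts form a Poisson process with intensity measure $\lambda_d\,dL$. By the Poisson product formula and the convexity of the exponential,
\begin{align}\label{eq:wk}
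w_k=\E\exp\Big(-\frac{\lambda_d}m\sum_{j=1}^kL(\xi_j)\Big)\le\frac1k\sum_{j=1}^k\E\exp\Big(-\frac{k\lambda_d}mL(\xi_j)\Big)=\frac1{1+k\gamma/m}.
\end{align}
So Lemma~\ref{lem:upper} applies with the same value $\beta=\gamma$. The two lemmas and Markov's inequality give \eqref{eq:Tcn}, and Lemma~\ref{lem:dual} gives \eqref{eq:main}.
\end{Proof}

We now derive scaling laws. For a reversible chain, we use the spectral representation \cite[Chapter~3]{aldousfill},
\begin{align}\label{eq:spectral}
\PP(Y_t=c\mid Y_0=c)=\pi_c+\sum_j\alpha_je^{-\mu_jt},\qquad\pi_cH_c=\sum_j\frac{\alpha_j}{\mu_j}.
\end{align}
Here $\alpha_j\ge0$, and the $\mu_j>0$ are the nonzero eigenvalues of $-\boldsymbol Q$. The relaxation time is $t_{\rm rel}=1/\min_j\mu_j$. Part (c) below rests on the same mechanism as the exponential approximation of hitting times in \cite{aldousbrown}.

\begin{corollary}\label{cor:scaling}
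Consider any sequence of Markovian models.

(a) The average version age satisfies
\begin{align}
v=\Theta\bigg(1+H_c+\frac1{\pi_c\lambda_d}+\log\Big(1+\frac m{\pi_c\lambda_d}\Big)\bigg).
\end{align}

(b) Let $\psi_n(s)=e^{-s\ell(\gamma)}\frac{\pi_c\lambda_d}{s(1+\lambda_dG_c(s))}$ and let $g=g(n)\to\infty$. Then $X=\Theta_p(g)$ if and only if
\begin{align}\label{eq:criterion}
\lim_{x\downarrow0}\liminf_n\psi_n(x/g)=1\qquad\text{and}\qquad\lim_{x\to\infty}\limsup_n\psi_n(x/g)=0.
\end{align}

(c) If the chains are reversible, $v\to\infty$ and $t_{\rm rel}=o(v)$, then $X=\Theta_p(v)$. If in addition $\lambda_e\ell(\gamma)/v\to a$, then $X/v$ converges in distribution to $a+(1-a)\,\mathrm{Exp}(1)$.
\end{corollary}

\begin{Proof}
(a) Let $\gamma_0=\pi_c\lambda_d/\lambda$. By \eqref{eq:renewal} and Jensen's inequality, $\gamma/\gamma_0=1/\E[e^{-\lambda\tau_c}]\in[1,e^{\lambda H_c}]$. Then \eqref{eq:lip} gives
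\begin{align}\label{eq:gamma0}
\ell(\gamma_0)-H_c\le\ell(\gamma)\le\ell(\gamma_0).
\end{align}
Also, $\log(1+m/\gamma_0)-\lambda\ell(\gamma_0)=\log(1+1/\gamma_0)\in[0,1/\gamma_0]$. The upper bound now follows from \eqref{eq:main}. These estimates also give $\E[T_{dc}]+\ell(\gamma)\ge\lambda^{-1}\log(1+m/\gamma_0)$. Thus $v/\lambda_e$ is at least $\lambda^{-1}(\log(1+m/\gamma_0)-1)$, and it is also at least $1/\lambda_s+\E[T_{dc}]$. Together these give the lower bound.

(b) The function $\psi_n$ is the Laplace transform of $T_{dc}+\ell(\gamma)$, which differs from $R$ by $O_p(1)$. We may take $X=N_0(R)$ with $N_0(0)=0$. The process $N_0$ is nondecreasing, and $N_0(Mg)/g\to\lambda_eM$ in probability for each $M>0$. Hence $X=\Theta_p(g)$ if and only if $U=(T_{dc}+\ell(\gamma))/g$ is $\Theta_p(1)$. For all $x,M>0$,
\begin{align}
e^{-xM}\,\PP(U\le M)\le\psi_n(x/g)\le\PP(U\le M)+e^{-xM}.
\end{align}
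So the first condition in \eqref{eq:criterion} is equivalent to $\lim_{M\to\infty}\liminf_n\PP(U\le M)=1$, and the second to $\lim_{M\downarrow0}\limsup_n\PP(U\le M)=0$.

(c) By passing to subsequences, it suffices to prove the limit law. By \eqref{eq:main}, $\lambda_e\E[T_{dc}]/v\to1-a$. By \eqref{eq:Tdc} and \eqref{eq:spectral}, $\E[e^{-sT_{dc}}]=1/(1+sD(s))$, where
\begin{align}
D(s)=\frac1{\pi_c\lambda_d}+\frac1{\pi_c}\sum_j\frac{\alpha_j}{s+\mu_j},\qquad\frac{\E[T_{dc}]}{1+st_{\rm rel}}\le D(s)\le\E[T_{dc}].
\end{align}
At $s=x\lambda_e/v$, the transform tends to $1/(1+(1-a)x)$. With \eqref{eq:Tcn}, this shows that $\lambda_eR/v$ has the stated limit. Finally, $\E[(N_0(R)-\lambda_eR)^2]=v=o(v^2)$.
\end{Proof}

\section{Fully-Connected and Optimal Drone Mobility}\label{sec:optimal}

In this section, $f\ge2$. We first consider the setting of the main result of \cite{source}, in which the drone jumps to each other cell at rate $\lambda_m/(f-1)$.

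\begin{corollary}\label{cor:complete}
Under fully-connected mobility,
\begin{align}
\bigg|v-\lambda_e\Big(\frac1{\lambda_s}+\frac{(f-1)^2}{f\lambda_m}+\frac f{\lambda_d}+\ell(\gamma)\Big)\bigg|\le\frac{\lambda_e}\lambda,\qquad\gamma=\frac{\lambda_d}f\Big(\frac1\lambda+\frac{(f-1)^2}{(f-1)\lambda+f\lambda_m}\Big).
\end{align}
In particular,
\begin{align}\label{eq:order}
v=\Theta\Big(1+\frac f{\lambda_m}+\frac f{\lambda_d}+\log\Big(1+\frac n{\lambda_d}\Big)\Big).
\end{align}
If $f\to\infty$ and $v\to\infty$, then the conclusions of Corollary~\ref{cor:scaling}(c) hold.
\end{corollary}

\begin{Proof}
Here $\pi_c=1/f$, and \eqref{eq:spectral} has a single term, with $\alpha=(f-1)/f$ and $\mu=f\lambda_m/(f-1)$. This gives $\gamma$, $H_c=(f-1)^2/(f\lambda_m)$ and $t_{\rm rel}=H_c/(f-1)\le v/(\lambda_e(f-1))$. Apply Theorem~\ref{thm:markov} and Corollary~\ref{cor:scaling}.
\end{Proof}

Next, we ask which chain is best. Hamiltonian cycles are known to minimize average hitting times \cite{borkar}, and a related lower bound on age without gossip appears in \cite{tripathi}. With gossip there is a competing effect: a drone that returns quickly to a cell has a larger $G_c(\lambda)$, and hence a smaller gossip term. We show that this effect cannot outweigh the loss in hitting time by more than a constant. A bar denotes the average over the $f$ cells. The \emph{directed ring} moves from $c$ to $c+1$ modulo $f$ at rate $\lambda_m$.

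\begin{theorem}\label{thm:optimal}
Fix $n,f,\lambda_e,\lambda_s,\lambda,\lambda_d$ and $\lambda_m$. Every irreducible chain whose exit rates are at most $\lambda_m$ satisfies $\bar v\ge v^\circ-5\lambda_e/\lambda$, where $v^\circ$ is the average version age under the directed ring. If the chain is reversible, the same holds with $v^\circ$ the average version age under fully-connected mobility.
\end{theorem}

\begin{Proof}
Mark the quantities of the reference chain by $\circ$, and write $G_c=G_c(\lambda)$. Note that $\overline{1/\pi_c}\ge f$.

We first recall the standard argument for $\bar H\ge H^\circ$. Run the chain as a discrete chain that steps at rate $\lambda_m$, possibly with self-loops. From stationarity, it needs at least $j$ steps to reach $c$ with probability at least $1-j\pi_c$. The trapezoid rule for the convex function $(1-x\pi_c)^+$ gives
\begin{align}
\lambda_mH_c\ge\sum_{j\ge1}(1-j\pi_c)^+\ge\frac1{2\pi_c}-\frac12.
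\end{align}
So $\bar H\ge(f-1)/(2\lambda_m)$, the value for the directed ring. For a reversible chain, \eqref{eq:spectral} at $t=0$ gives $\sum_j\alpha_j=1-\pi_c$, and its derivative gives $\sum_j\alpha_j\mu_j\le\lambda_m$. By the Cauchy--Schwarz inequality, $\lambda_mH_c\ge1/\pi_c-2+\pi_c$, as in \cite[Chapter~3]{aldousfill}. So $\bar H\ge(f-1)^2/(f\lambda_m)$, the fully-connected value.

We claim that
\begin{align}\label{eq:claim}
\overline{\log^+(G_c/G^\circ)}\le3+\lambda(\bar H-H^\circ).
\end{align}
Given this, \eqref{eq:lip} yields $\bar H+\overline{\ell(\lambda_dG_c)}\ge H^\circ+\ell(\lambda_dG^\circ)-3/\lambda$. The theorem then follows by applying \eqref{eq:main} to both chains.

To prove \eqref{eq:claim}, note that $G^\circ\ge1/(\lambda+\lambda_m)$ from the first sojourn, and $G^\circ\ge1/(f\lambda)$ from \eqref{eq:renewal}. If $\lambda_m<\lambda$, then $G_c\le1/\lambda\le2G^\circ$, and we are done. Let $\lambda_m\ge\lambda$. Since $H^\circ\le f/\lambda_m$,
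\begin{align}\label{eq:Gref}
\frac{1+2\lambda H^\circ}{f\lambda}\le\frac1{f\lambda}+\frac2{\lambda_m}\le5G^\circ.
\end{align}
By stationarity, $\PP(t<\tau_c\le t+h)$ is the probability of a visit in $(0,h]$ and none in $[-t,0]$. This is nonincreasing in $t$, so $\tau_c$ has a concave distribution function on $[0,\infty)$. By Khinchine's theorem \cite[Section~V.9]{feller}, such a variable has the law of $UV$, with $U$ uniform on $[0,1]$ and $V\ge0$ independent of $U$. Here $\E[V]=2H_c$. Since $\E[e^{-xU}]\ge1/(1+x)$ for $x\ge0$, Jensen's inequality gives $\E[e^{-\lambda\tau_c}]\ge1/(1+2\lambda H_c)$. With \eqref{eq:renewal} and \eqref{eq:Gref}, this shows that
\begin{align}
\frac{G_c}{G^\circ}\le5\cdot f\pi_c\cdot\frac{1+2\lambda H_c}{1+2\lambda H^\circ}.
\end{align}
Use $\log^+x\le x/e$ for the second factor. For the third, use $\log^+x\le\log(1+x)$, Jensen's inequality and $\bar H\ge H^\circ$. We obtain
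\begin{align}
\overline{\log^+(G_c/G^\circ)}\le\log5+\frac1e+\log\big(2+2\lambda(\bar H-H^\circ)\big)\le\log10+\frac1e+\lambda(\bar H-H^\circ),
\end{align}
which implies \eqref{eq:claim}.
\end{Proof}

\section{Multiple Drones and General Cell Topologies}\label{sec:extensions}

In this section, we relax two assumptions of the Markovian model, one at a time. First, suppose that there are $r\ge2$ drones. They move independently according to the same irreducible chain, and each has its own rate $\lambda_d$ clock. Every transmission of the source is heard by all of them. We keep $T_{dc}$ and $\gamma$ for the single-drone quantities of Theorem~\ref{thm:markov}.

\begin{theorem}\label{thm:fleet}
With $r$ such drones and $\gamma_r=\gamma+r\pi_c\lambda_d/\lambda$,
\begin{align}
-\frac1\lambda\le\frac v{\lambda_e}-\Big(\frac1{\lambda_s}+\int_0^\infty\PP(T_{dc}>t)^r\,dt+\ell(\gamma_r)\Big)\le\frac4\lambda.
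\end{align}
\end{theorem}

\begin{Proof}
Measure time from $T_{sd}$. The first contact times $T_1,\ldots,T_r$ of the drones with $c$ are independent copies of $T_{dc}$, with no ties almost surely. The integral is the mean of their minimum $T_{\min}$. It remains to bound $\E[T_{cn}]$.

Consider $\E\sum_{q\ge1}e^{-\lambda z_q}$. The drone that makes the first contact contributes $\gamma$. For $u\ne u'$, consider the contribution of drone $u'$ on the event that $u$ is first. Enlarge this event to the event that $u$ is first among the drones other than $u'$, which has probability $1/(r-1)$. The larger event and $T_u$ are independent of the stationary drone $u'$, so the contribution is at most $\pi_c\lambda_d/(\lambda(r-1))$. Summing over the $r(r-1)$ pairs, we see that Lemma~\ref{lem:lower} applies with $\beta=\gamma_r$. This is the lower bound.

For the upper bound, condition on $T_1,\ldots,T_r$. After their first contacts, the drones are independent and start in $c$. Let $M\ge1$ be the number of drones with $T_u\le T_{\min}+1/\lambda$. By \eqref{eq:dual}, deleting or postponing contacts makes $R$ stochastically larger. Keep only these $M$ drones, and shift the contact sequence of each so that it starts at $T_{\min}+1/\lambda$. The merged sequence has $M-1$ additional contacts at its starting time. Let $L_u$ be the occupation time of $c$ by the $u$th retained drone after its first contact. Using convexity as in \eqref{eq:wk}, now over $Mk$ terms,
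\begin{align}
w_k=\Big(1-\frac km\Big)^{M-1}\E\exp\Big(-\frac{\lambda_d}m\sum_{u=1}^M\sum_{j=1}^kL_u(\xi_j)\Big)\le\frac1{1+k(M-1)/m}\cdot\frac1{1+kM\gamma/m}.
\end{align}
So Lemma~\ref{lem:upper} applies with $\beta=M(1+\gamma)-1$. Adding the shift, removing the conditioning and using Jensen's inequality,
\begin{align}\label{eq:fleet}
\lambda\E[T_{cn}]\le2+\log\Big(1+\frac{m-1}{1+\gamma}\,\E\Big[\frac1M\Big]\Big).
\end{align}
Let $\nu=r\E[e^{-\lambda T_{dc}}]$. By \eqref{eq:Tdc}, $(1+\gamma)(1+\nu)=1+\gamma_r$. The distribution function $F$ of $T_{dc}$ is concave, by the stationarity argument used for $\tau_c$ above. Hence $\nu=r\E[F(\xi)]\le rp$, where $p=F(1/\lambda)$. The number $B$ of drones with $T_u\le1/\lambda$ is binomial with parameters $r$ and $p$, and $M\ge\max\{1,B\}$. Thus
\begin{align}
\E\Big[\frac1M\Big]\le\E\Big[\frac2{1+B}\Big]\le\frac2{(r+1)p}\le\frac2\nu.
\end{align}
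Since also $\E[1/M]\le1$, we have $\E[1/M]\le3/(1+\nu)$. Now \eqref{eq:fleet} gives $\lambda\E[T_{cn}]\le2+\log3+\lambda\ell(\gamma_r)$.
\end{Proof}

Second, we return to one drone and allow arbitrary Poisson gossip rates between the nodes of cell $c$. Let $v^{\rm st}$ be the average version age of node $i$ in the static network where the drone is removed and the source updates each node of the cell directly at rate $\pi_c\lambda_d/m$. This is the quantity studied in \cite{yates,maranzatto}. The split into a waiting time and a concave term in the proof below parallels the analysis of the infinite-server queue in \cite{talak}.

\begin{theorem}\label{thm:topology}
For one drone with any irreducible chain, and any gossip rates within the cell,
\begin{align}
\max\{\lambda_eH_c,\;v^{\rm st}\}\le v-\frac{\lambda_e}{\lambda_s}\le\lambda_eH_c+v^{\rm st}.
\end{align}
\end{theorem}

\begin{Proof}
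The proof of Lemma~\ref{lem:dual} applies with $K(s)=\#\{j:d_j\le s\}$, where $d_j\in[0,\infty]$ is the time at which node $j$ joins $\mathcal B$, and $d_i=0$. Let $\varepsilon_j$, one for each node of the cell, be independent exponential variables with rate $\lambda_d/m$. In the static network the fresh contacts are Poisson with rate $\pi_c\lambda_d$, so \eqref{eq:dual} gives
\begin{align}\label{eq:static}
\frac{v^{\rm st}}{\lambda_e}=\int_0^\infty\E\exp\Big(-\frac{\pi_c\lambda_d}m\int_0^tK(s)\,ds\Big)dt=\E\Big[\min_j\Big(d_j+\frac{\varepsilon_j}{\pi_c}\Big)\Big].
\end{align}
Let $Y^*$ be the stationary time reversal of $Y$, and let $L^*(t)$ be its occupation time of $c$ in $[0,t]$. With the drone, \eqref{eq:dual} gives
\begin{align}\label{eq:mobile}
\PP(R-T_{sd}>t)=\E\exp\Big(-\frac{\lambda_d}m\int_0^tK(s)\ind\{Y^*_s=c\}\,ds\Big).
\end{align}
Jensen's inequality over $Y^*$ shows that $\lambda_e\E[R-T_{sd}]\ge v^{\rm st}$. Also, $\E[R-T_{sd}]\ge\E[T_{dc}]\ge H_c$. This is the lower bound.

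The integral in \eqref{eq:mobile} equals $\sum_j(L^*(t)-L^*(d_j))^+$. Hence $R-T_{sd}$ has the law of
\begin{align}
W=\inf\big\{t:L^*(t)\ge\min_j\,(L^*(d_j)+\varepsilon_j)\big\}.
\end{align}
Given all $d_j$ and $\varepsilon_j$, this is a stopping time of $Y^*$, and $Y^*_W=c$ almost surely. It has finite mean, since it is at most the time at which $L^*$ reaches $\varepsilon_i$. Let $h(x)$ be the mean hitting time of $c$ from $x$ for $Y^*$, and let $\boldsymbol Q^*$ be the generator of $Y^*$. We have $\boldsymbol Q^*h=-1$ off $c$ and $\boldsymbol\pi\boldsymbol Q^*h=0$, so $\boldsymbol Q^*h(x)=-1+\ind\{x=c\}/\pi_c$. Further, $\E[h(Y^*_0)]=H_c$, because the probability of avoiding $c$ during $[0,t]$ is unchanged by time reversal. Dynkin's formula now gives
\begin{align}
\E[W]=H_c+\frac{\E[L^*(W)]}{\pi_c}=H_c+\frac1{\pi_c}\E\Big[\min_j\,(L^*(d_j)+\varepsilon_j)\Big]\le H_c+\E\Big[\min_j\Big(d_j+\frac{\varepsilon_j}{\pi_c}\Big)\Big].
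\end{align}
The last step uses the concavity of the minimum and $\E[L^*(t)]=\pi_ct$. With \eqref{eq:static}, this is the upper bound.
\end{Proof}

\section{Remarks}

\begin{remark}
If $m\ge2$ and $\lambda_d\le fm^{1-\delta}$ for a fixed $\delta>0$, then $\delta\log m\le\log(1+n/\lambda_d)\le\log m+f/\lambda_d$. In this range, \eqref{eq:order} agrees with the scaling $f/\min\{\lambda_m,\lambda_d\}+\log(n/f)$ of \cite{source}. For larger $\lambda_d$ the two can differ. Take $f=\sqrt n$, $\lambda_d=n/\log n$ and $\lambda_m\ge\sqrt n$. Both regimes of \cite{source}, with their exceptional cases, give $\Theta_p(\log n)$. However, $\E[T_{dc}]=O(1)$, and $\lambda\ell(\gamma)=\log\log n+O(1)$ by \eqref{eq:gamma0}. So Theorem~\ref{thm:markov} gives $X/\log\log n\to\lambda_e/\lambda$ in probability. The reason is that gossip spreads from many recently served nodes at once, which is faster than either a single rumor or direct delivery alone.
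\end{remark}

\begin{remark}
The dual bottleneck identified in \cite{source} holds for every irreducible chain, in the form $H_c+1/(\pi_c\lambda_d)$, but the crossover depends on the chain. For the symmetric walk on a ring of $f\ge3$ cells, $H_c=\frac1{f\lambda_m}\sum_{k=0}^{f-1}k(f-k)=(f^2-1)/(6\lambda_m)$. Mobility then remains the bottleneck until $\lambda_m$ is of order $f\lambda_d$. For the directed ring, $H_c$ is asymptotically half of its fully-connected value.
\end{remark}

\begin{remark}
Some sequences of chains admit no $\Theta_p$ scaling, which is why Corollary~\ref{cor:scaling}(b) takes the form of a criterion. Let $f=2$, $\lambda_m=1/n$ and $\lambda_d=n$. Then $\ell(\gamma)=O(1)$. With probability $1/2$ the drone starts in the cell, and then $T_{dc}$ tends to $0$ in probability. Otherwise, $T_{dc}$ is of order $n$. Theorem~\ref{thm:markov} still describes the distribution of the age.
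\end{remark}

\begin{remark}
The error bound in \eqref{eq:main} is within a factor of two of the best possible for this formula. Let $\lambda_d\to0$ with everything else fixed. Then \eqref{eq:tail} gives $\lambda\E[T_{cn}]\to\frac{m-1}m\sum_{k=1}^{m-1}\frac1k$, while $\lambda\ell(\gamma)\to\log m$. As $m\to\infty$, the difference tends to Euler's constant $0.577\ldots$
\end{remark}

\end{document}
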